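# Universality and exact complexity of highly robust weak efficiency for uncertain convex quadratic multi-objective programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-objective programs with convex quadratic objectives, whose linear coefficients are uncertain within Euclidean balls, and linear constraints that are uncertain within possibly flat ellipsoids. Goberna, Jeyakumar, Li and Vicente-Pérez asked for formulas giving the radius of highly robust weak efficiency from the data. We determine which functions of the data this radius can be. Let the nominal linear coefficients depend affinely on a parameter in a compact semialgebraic set, with the other data fixed. Over programs of all sizes, the finite radius functions are then exactly the non-negative Lipschitz semialgebraic functions. In particular, no general formula can be built from arithmetic operations, real radicals, eigenvalues of symmetric matrices and comparisons.

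When the numbers of variables, objectives and constraints are part of the input, we prove that positivity of the radius is $\exists\mathbb R$-complete and that existence of a highly robust solution for a given ball size is $\exists\forall\mathbb R$-complete. Both statements also hold for linear objectives. For unconstrained strictly convex programs, we characterize positivity by a rank condition whose verification is equivalent to Edmonds' symbolic determinant problem.

**Keywords.** Robustness and sensitivity analysis. Multi-objective optimization. Highly robust solutions. Semialgebraic functions. Computational complexity.

## 1 Introduction

When the criteria of a decision problem are known only approximately, it is natural to look for a decision that stays efficient whatever their true values are. Bitran [2] called such decisions *necessarily efficient*, and Ide and Schöbel [14] called them *highly robust*. Optimality conditions for them are known in linear [7, 10] and nonsmooth [20] settings.

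These solutions need not exist, so one wants to know how much uncertainty a given program can tolerate. The corresponding question for feasibility has a good answer: the radius of robust feasibility of a linear system is the distance from the origin to a convex set built from the data [10].

For efficiency, Georgiev, Luc and Pardalos [9] studied the tolerance of a given solution. Goberna, Jeyakumar, Li and Vicente-Pérez [11] then introduced the *radius of highly robust weak efficiency* of a program. They proved that, under ball uncertainty, it is the supremum of the sharpness moduli of the efficient solutions. Their sufficient conditions for existence require a suitable candidate solution. In [11, Section 6] they posed the problem of expressing the radius through the data, singling out convex quadratic and linear programs.

On the computational side, Hladík [13] showed that testing a given solution is coNP-complete for linear programs with interval coefficients. The complexity of single-objective robust linear programming is examined in [19].

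As an illustration, take the unconstrained objectives $\frac12\|\xi-a_i\|^2$, where the $a_i$ are the vertices of a full-dimensional simplex. The radius is the inradius of that simplex, which has an elementary formula. One might hope for something similar when the Hessians are nearly spherical and the feasible set is the budget set of a portfolio problem. We show that these programs already produce every non-negative Lipschitz semialgebraic function on a compact semialgebraic domain.

Throughout, objectives are subject to ball uncertainty and constraints to possibly flat ellipsoidal uncertainty. No bound is placed on the size of the programs. The contributions are as follows.

- In Section 3, we characterize the finite radius functions that arise when the linear coefficients of the objectives vary affinely over a compact semialgebraic set. Strictly convex objectives and sign constraints produce all of them. So do linear objectives, if the ellipsoidal constraint data vary instead. This rules out closed formulas, in the sense of Corollary 9, for both classes.
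- In Section 4, we determine the complexity of existence for both classes. It is $\exists\mathbb R$-complete for some positive ball size, and $\exists\forall\mathbb R$-complete for a prescribed one.
- In Section 5, we give a necessary and sufficient condition for a positive radius in the unconstrained strictly convex case. It involves only the data and can be tested in randomized polynomial time. The value of the radius remains universal up to an additive constant.

The results follow the tradition of Mnëv's universality theorem [18] and its counterpart for Nash equilibria [6]. The closest precedent we know is due to Bolte, Lê, Pauwels and Vaiter [4], who represent semialgebraic functions as value functions of polynomial bilevel programs. Here every scenario is a convex program, and the prescribed function must arise as the radius of a Euclidean ball. Our main external tools are resolution of singularities [12] and the exact penalty principle [5].

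## 2 Preliminaries: the radius and the sharpness modulus

We write $\|\cdot\|$ for the Euclidean norm or the induced matrix norm, $\mathbb B$ for the closed unit ball, $e_j$ for the canonical basis vectors, and $\Delta_m$ for the unit simplex of $\mathbb R^m$. The normal cone of $X$ at $\xi$ is $N(X,\xi)$. A set is *semialgebraic* if it is a finite Boolean combination of solution sets of polynomial inequalities. A function is semialgebraic if its graph is.

We consider the programs

$$
(QP)\qquad \operatorname*{V-min}_{\xi\in X}\ \big(f_1(\xi),\dots,f_m(\xi)\big),\qquad f_i(\xi)=\tfrac12\xi^\top A_i\xi+c_i^\top\xi,\quad A_i\succeq0 .
$$

Additive constants in the objectives play no role. The robust feasible set is

$$
X=\{\xi\in\mathbb R^n:\ \bar a_j^\top\xi+\bar b_j+v^\top(\xi,1)\le0\ \ \forall v\in P_j\mathbb B,\ j\in J\},\tag{1}
$$

where $J$ is finite. As in [1], the matrices $P_j$ may have any rank. The choice $P_j=0$ gives a deterministic constraint.

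The $j$-th constraint reads $\bar a_j^\top\xi+\bar b_j+\|P_j^\top(\xi,1)\|\le0$. Thus (1) covers all second-order cone constraints. For affine functions $g,g'$,

$$
\|L\xi\|^2\le gg',\ \ g\ge0,\ \ g'\ge0\quad\Longleftrightarrow\quad\|(2L\xi,\,g-g')\|\le g+g',\tag{2}
$$

so it also covers convex quadratic constraints. A rational matrix $A\succeq0$ can be written as $L^\top L$ with $L$ rational in polynomial time. Indeed, one completes squares and uses binary expansion to write each positive pivot $p/q=pq/q^2$ as a sum of rational squares.

**Definition 1 (Highly robust solutions and their radius [11]).** For $\beta\ge0$, let $X_h^\beta$ be the set of those $\xi\in X$ for which there are no $u_1,\dots,u_m\in\beta\mathbb B$ and $\xi'\in X$ with
$$f_i(\xi')+u_i^\top\xi'<f_i(\xi)+u_i^\top\xi,\qquad i=1,\dots,m.$$
The *radius of highly robust weak efficiency* is
$$\delta(QP)=\sup\big(\{0\}\cup\{\beta>0:X_h^\beta\ne\emptyset\}\big).$$

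In [11] the radius is $-\infty$ when there is no weakly efficient solution. Every program constructed below has one, so the two conventions agree on these programs.

For $\xi\in X$ put

$$
\kappa(\xi)=\max\Big\{0,\ \inf_{\xi'\in X\setminus\{\xi\}}\frac{\max_i\{f_i(\xi')-f_i(\xi)\}}{\|\xi'-\xi\|}\Big\},
\qquad
U(\xi)=\operatorname{conv}\{\nabla f_i(\xi)\}_{i=1}^m+N(X,\xi).
$$

The next statement is essentially contained in [11, Corollary 4 and the proof of Proposition 7].

**Proposition 2 (Characterizing highly robust solutions).** *For $\beta>0$ and $\xi\in X$,*
$$\xi\in X_h^\beta\iff\kappa(\xi)\ge\beta\iff\beta\mathbb B\subseteq U(\xi).$$
*In particular, $\delta(QP)=\sup_X\kappa$ whenever $X\neq\emptyset$.*

*Proof.* Let $F=\max_i\{f_i-f_i(\xi)\}$. The most favourable perturbation for a competitor $\xi'$ lowers every increment by $\beta\|\xi'-\xi\|$. Hence $\xi\in X_h^\beta$ if and only if $F(\xi')\ge\beta\|\xi'-\xi\|$ on $X$. Equivalently, $\xi$ minimizes $F-u^\top(\cdot)$ over $X$ for each $u\in\beta\mathbb B$. This means that $\beta\mathbb B\subseteq\partial F(\xi)+N(X,\xi)=U(\xi)$. ∎

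**Complexity classes.** The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences over the ordered field of real numbers. The class $\exists\forall\mathbb R$ is defined in the same way, with an existential block of quantifiers followed by a universal one. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\exists\forall\mathbb R$ and $\Sigma_2^p\subseteq\exists\forall\mathbb R$. We use two known complete problems.

**(A)** Given signs $\sigma_{abc}\in\{-1,1\}$ for $1\le a<b<c\le k$, decide whether some $x^1,\dots,x^k\in\mathbb R^2$ satisfy $\sigma_{abc}\det(x^b-x^a,x^c-x^a)>0$ for all $a<b<c$. This is $\exists\mathbb R$-complete ([18, 24]; see also [17]).

**(B)** Given an integer polynomial $h$ of degree at most a suitable absolute constant, decide whether
$$\exists\alpha\in[0,1]^k\ \ \forall\alpha'\in[0,1]^k:\quad h(\alpha,\alpha')\ge0 .$$
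This is $\exists\forall\mathbb R$-complete [22].

## 3 Universality of the radius of highly robust weak efficiency

We first construct convex programs whose highly robust solutions are governed by arbitrary, possibly indefinite, quadratic functions. The ingredients are:

- functions $q_j(x)=x^\top Q_jx+\ell_j(x)$ on $\mathbb R^N$, $j=1,\dots,r$, with $Q_j$ symmetric and $\ell_j$ affine;
- a full-dimensional simplex $S=\operatorname{conv}\{a_0,\dots,a_N\}\subset\mathbb R^N$;
- a closed convex cone $\mathcal C\subseteq\mathbb R^r$ generated by a set $E$.

For $M>0$ and $\xi=(x,z)\in X:=\mathbb R^N\times\mathcal C$, define

$$
f_i(x,z)=\frac M2\big(\|x-a_i\|^2+\|z\|^2\big)+\sum_{j=1}^r z_j\big(a_i^\top Q_jx+\ell_j(x)\big),\qquad i=0,\dots,N.\tag{3}
$$

The Hessian of $f_i$ is $MI+H_i$, where $H_i$ is the Hessian of the last sum. We always take $M>\max_i\|H_i\|$, so the objectives are strictly convex. The constant terms of the $\ell_j$ affect only the linear coefficients of the $f_i$.

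**Lemma 3 (Encoding quadratic inequalities).** *For the program (3) and $\beta>0$, the set $X_h^\beta$ consists of the points $(x,0)$ such that $x+\frac\beta M\mathbb B\subseteq S$ and*

$$
\sum_j\eta_jq_j(x)\ \ge\ \beta\Big(\|\eta\|^2+\frac1{M^2}\Big\|\sum_j\eta_jQ_jx\Big\|^2\Big)^{1/2}\qquad\forall\eta\in E.\tag{4}
$$

*Proof.* The convex hull of the $N+1$ gradients has dimension at most $N$. If $z\ne0$, then $N(X,(x,z))\subseteq\{0\}\times z^\perp$. Hence $U(x,z)$ has dimension at most $N+r-1$ and contains no ball.

At $z=0$ the gradient
$$\nabla f_i(x,0)=\big(M(x-a_i),\ (a_i^\top Q_jx+\ell_j(x))_{j=1}^r\big)$$
is an affine function of $a_i$. The normal cone is the product of $\{0\}$ and the negative polar of $\mathcal C$. Therefore $(u,v)\in U(x,0)$ if and only if $x-u/M\in S$ and
$$\sum_j\eta_j\Big(v_j+\frac1Mu^\top Q_jx\Big)\le\sum_j\eta_jq_j(x)\qquad\forall\eta\in E.$$
Maximize the left-hand side over $(u,v)\in\beta\mathbb B$ and apply Proposition 2. ∎

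**Example 4.** Take $N=r=1$, $q_1(x)=x^2$, $S=[-1,1]$, $\mathcal C=\mathbb R_+$ and $M=2$. The program is
$$\operatorname*{V-min}_{x\in\mathbb R,\ z\ge0}\ \big((x+1)^2+z^2-xz,\ (x-1)^2+z^2+xz\big).$$
For $\beta>0$, Lemma 3 gives
$$X_h^\beta=\big\{(x,0):\ |x|\le1-\beta/2,\ \ x^2\ge\beta\sqrt{1+x^2/4}\big\}.$$
For small $\beta$ this is a union of two disjoint segments. They shrink to points when both inequalities are tight. Thus the radius is the real root $0.516\ldots$ of $\beta^3-\beta^2+8\beta-4$.

To prescribe the radius exactly, we must control the square roots in (4). We do so by making them all equal.

A *spherical system* of radius $R\ge1$ is a finite list of functions $p_j(x)=x^\top O_jx+g_j(x)$ with the following properties: each $O_j$ is diagonal with entries $\pm1$, each $g_j$ is affine, $p_1(x)=\|x\|^2-R^2$, and the list is closed under change of sign. Its residual and solution set are
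$$\rho(x)=\max_j|p_j(x)|=-\min_jp_j(x),\qquad V=\{x:\rho(x)=0\}.$$
Note that $\|O_jx\|=\|x\|$ for all $j$. For $K>0$ and $M\ge KR$ put
$$\nu(x)=\sqrt{1+K^2\|x\|^2/M^2},\qquad\bar\nu=\sqrt{1+K^2R^2/M^2}.$$
Since $|p_1|\le\rho$,

$$
1\le\bar\nu\le2,\qquad|\nu(x)-\bar\nu|\le\frac{K^2}{2M^2}\,\rho(x)\le\frac12\rho(x).\tag{5}
$$

If $K$ and $R$ are rational, the choices $M=KR(l^2-1)/(2l)$, for integers $l\ge3$, make $M$ and $\bar\nu$ rational, with $M$ as large as desired.

**Lemma 5 (Spherical form).** *Let finitely many polynomials $h_l$ on $\mathbb R^d$ have a compact common zero set $Z$. There is a spherical system on some $\mathbb R^N$, $N>d$, with the following properties, where $\pi$ is the projection on the first $d$ coordinates.*

*(i) $\pi(V)=Z$, and $x\in V$ is determined by $\pi(x)$ up to the sign of $x_N$.*

*(ii) On each bounded set, $\max_l|h_l(\pi(x))|\le C\rho(x)$ for some constant $C$.*

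*The system can be taken rational if the $h_l$ are rational.*

*Proof.* Since $4st=(s+t)^2-(s-t)^2$, the $h_l$ can be evaluated by affine operations and squarings. Introduce a variable and a defining equation for each intermediate result. Add equations setting the variables that represent the $h_l$ to zero. Each equation has the form $g=0$, where $g$ is affine or is an affine function minus the square of one variable.

The solutions correspond bijectively to $Z$, and their norms are at most some rational $R\ge1$. Add a last variable $x_N$, put $p_1=\|x\|^2-R^2$, and take the functions $\pm p_1$ and $\pm(p_1+2g)$. Their matrices are $\pm I$ or $\pm(I-2e_be_b^\top)$. So the system is spherical and satisfies (i).

Moreover, $|g|\le\rho$ for every $g$. By induction along the evaluation, on a bounded set each auxiliary variable other than $x_N$ differs from the polynomial it represents by at most a constant times $\rho$. This gives (ii). ∎

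A general polynomial system has only a Hölder error bound, which is too weak for exact penalization. The next lemma obtains a linear bound by adding variables.

**Lemma 6 (Lifting with a linear error bound).** *Every non-empty compact semialgebraic set $\Gamma$ is a coordinate projection of the compact common zero set $Z$ of finitely many polynomials $h_l$ such that, on each bounded set,*
$$\operatorname{dist}(\cdot,Z)\le C\max_l|h_l|$$
*for some constant $C$.*

*Proof.* By [3, Theorem 2.7.2], $\Gamma$ is a finite union of sets defined by systems of non-strict polynomial inequalities. Replace each inequality $g\ge0$ by $g=s^2$ with a new variable $s$, and set unused new variables to zero. Taking the union gives a compact real algebraic set $Z_0\subset\mathbb R^d$ that projects onto $\Gamma$.

Let $Y_0$ be the Zariski closure of $Z_0$ over $\mathbb R$, and let $Y_{i+1}$ be the singular locus of $Y_i$, all with their reduced structure. The dimensions decrease, so the sequence terminates. Hironaka's theorem ([12], [16, Chapter 3]) provides a smooth $\widetilde Y_i$ and a projective morphism $\widetilde Y_i\to Y_i$, defined over $\mathbb R$, that is an isomorphism over $Y_i\setminus Y_{i+1}$.

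The disjoint union $\widetilde Y$ of the $\widetilde Y_i$ embeds over $\mathbb A^d$ as a smooth closed subscheme of some $\mathbb A^d\times\mathbb P^e$. Each point of $Z_0$ lies in some $Y_i\setminus Y_{i+1}$. Hence the real points of $\widetilde Y$ project onto $Z_0$.

Take as the $h_l$ generators of the ideal of $\widetilde Y$, homogeneous in the projective coordinates $\zeta$, together with $\|\zeta\|^2-1$. They define an étale double cover of an open part of $\widetilde Y$ containing all its real points. This cover is smooth, and its set $Z$ of real points is compact and projects onto $\Gamma$.

By the Jacobian criterion, near each of its points $Z$ is the zero set of a subfamily of the $h_l$ with independent gradients. The implicit function theorem gives the error bound there, and compactness gives it on a neighbourhood of $Z$. On the rest of a bounded set, $\max_l|h_l|$ is bounded away from zero. ∎

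**Theorem 7 (Characterization of radius functions).** *Let $T\subset\mathbb R^k$ be non-empty, compact and semialgebraic, and let $\varphi:T\to\mathbb R$. The following statements are equivalent.*

*(i) The function $\varphi$ is non-negative, Lipschitz and semialgebraic.*

*(ii) There is a family of programs $(QP_t)$, with fixed matrices $A_i$, a fixed non-empty set $X$ as in (1), and coefficients $c_i(t)$ affine in $t$, such that $\delta(QP_t)=\varphi(t)$ for all $t\in T$.*

*(iii) For every $\varepsilon\in(0,1)$, statement (ii) holds with $X=\mathbb R^N\times\mathbb R_+^r$ and $\|A_i/M-I\|\le\varepsilon$ for all $i$, for some $N$, $r$ and $M>0$.*

*Proof.* Clearly (iii) implies (ii). Assume (ii). The definition of $\kappa$ gives
$$|\delta(QP_t)-\delta(QP_{t'})|\le\max_i\|c_i(t)-c_i(t')\|.$$
The radius is non-negative, and it is semialgebraic in $t$ by the Tarski–Seidenberg theorem. So (i) holds.

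Now assume (i). Apply Lemma 6 to the graph of $\varphi$, and then apply Lemma 5. Denote by $(\tau,y)\in\mathbb R^k\times\mathbb R$ the coordinates of $x$ that carry the graph. Append the functions
$$\pm\big(p_1(x)+2(\tau_l-t_l)\big),\qquad l=1,\dots,k.$$
We obtain a spherical system $p_1,\dots,p_r$ in which $t$ occurs affinely and only in constant terms. Let $\rho_t$ be its residual. Then $|\tau_l-t_l|\le\rho_t(x)$.

For each $t\in T$ there is a point $x^t$ with $\rho_t(x^t)=0$ whose $y$-coordinate is $\varphi(t)$. In particular, $\|x^t\|=R$.

Fix a simplex $S\supseteq(R+1)\mathbb B$. By the two lemmas, for $x\in S+\mathbb B$ the point $(\tau,y)$ lies within a constant multiple of $\rho_t(x)$ of some $(t',\varphi(t'))$ with $t'\in T$. Then $\|t'-t\|$ is also at most a constant multiple of $\rho_t(x)$. As $\varphi$ is Lipschitz, there is $C>0$ such that

$$
y\le\varphi(t)+C\rho_t(x)\qquad\forall x\in S+\mathbb B,\ t\in T.\tag{6}
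$$

Let $\Phi=\max_T\varphi$, $K\ge2C+\Phi$ and $M\ge KR$. Form the program (3) with $E=\{e_1,\dots,e_r\}$ and
$$q_j(x)=\bar\nu y+Kp_j(x).$$
The matrices $H_i$ do not depend on $t$. They stay bounded as $M\to\infty$ because $\bar\nu\le2$. Thus the condition on the Hessians in (iii) holds for large $M$.

By Lemma 3, for $\beta>0$ the set $X_h^\beta$ consists of the points $(x,0)$ with

$$
x+\tfrac\beta M\mathbb B\subseteq S,\qquad\bar\nu y-K\rho_t(x)\ge\beta\,\nu(x).\tag{7}
$$

For $x\in S$, inequalities (5) and (6) give
$$\bar\nu y-K\rho_t(x)\le\bar\nu\varphi(t)-\Phi\rho_t(x)\le\nu(x)\varphi(t).$$
Hence $X_h^\beta=\emptyset$ for $\beta>\varphi(t)$. If $0<\beta\le\varphi(t)$, then $\beta\le M$, and $x^t$ satisfies (7). Therefore $\delta(QP_t)=\varphi(t)$. ∎

**Remark 8 (Portfolio constraints).** In (iii) the minimizers of all weighted sums, for all $t\in T$, form a bounded set. After translating $x$, we may add $x\ge0$ and a budget constraint so that the new constraints are inactive on that set. By strict convexity, neither the weakly efficient solutions nor their normal cones change. So Theorem 7 also holds with a budget set $X=\{\xi\ge0:\sum_l\xi_l\le b\}$.

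**Corollary 9 (No closed formula).** *Every non-negative real algebraic number is the radius of a program with rational data, strictly convex objectives and only sign constraints. Consequently, for some such program, the radius cannot be obtained from the data and rational constants by finitely many arithmetic operations, real radicals, eigenvalues of real symmetric matrices and comparisons.*

*Proof.* Let $\alpha\ge0$ have minimal polynomial $h$. Choose rationals $\alpha_-<\alpha<\alpha_+$ such that $[\alpha_-,\alpha_+]$ contains no other root. The system
$$h(y)=0,\qquad(y-\alpha_-)(\alpha_+-y)=s^2$$
has two real solutions, both with $y=\alpha$ and a nonsingular Jacobian. Use it in place of Lemma 6 in the proof of Theorem 7, with no parameter. All the other choices can be made rational.

For the second assertion, let $\alpha$ be the real root of $h(y)=y^5-y-1$, whose Galois group over $\mathbb Q$ is $\mathfrak S_5$. The permitted operations generate a tower of real fields. We claim that the Galois group of $h$ contains the alternating group $\mathfrak A_5$ over each of them.

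A radical lies in a solvable Galois extension, so adjoining it preserves this property. Adjoining all eigenvalues of a symmetric matrix gives a real Galois extension. This replaces the group by a normal subgroup, which is non-trivial because $h$ has non-real roots. That subgroup therefore contains $\mathfrak A_5$. Thus $h$ stays irreducible throughout the tower. ∎

The solution sets are universal as well.

**Corollary 10 (Universality of solution sets).** *Let $Z=\{\tau\in\mathbb R^k:h_1(\tau)\ge0,\dots,h_d(\tau)\ge0\}$ be compact, where the $h_l$ are polynomials. There is a program with strictly convex objectives and only sign constraints such that a coordinate projection maps $X_h^1$ homeomorphically onto $Z$. In particular, $X_h^1$ can be homeomorphic to any finite simplicial complex.*

*Proof.* Apply Lemma 5 to the equations $h_l(\tau)=s_l^2$. Take $K=1$, $S\supseteq(R+1)\mathbb B$, a large $M$, and an orthant as $\mathcal C$. As the $q_j$, use all the functions $\bar\nu+p_j$, together with $\bar\nu+p_1+s$ for $s\in\{s_1,\dots,s_d,x_N\}$.

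For $\beta=1$, the first group of conditions (4) reads $\bar\nu-\rho(x)\ge\nu(x)$. By (5), this is equivalent to $x\in V$. The second group then says that $s_1,\dots,s_d,x_N\ge0$. So the projection is a continuous bijection from the compact set $X_h^1$ onto $Z$.

Finally, a simplicial complex is the subset of $\Delta_k$ on which the monomials of its non-faces vanish. ∎

We next transfer these results to linear objectives. Fix $\gamma>0$. For $w\in\mathbb R^m$ put $s(w)=m^{-1/2}\sum_iw_i$, and associate with $(QP)$ the program

$$
\begin{aligned}
(LP)\qquad\operatorname{V-min}\quad&\Big(\gamma s(w)+3m\gamma\big(w_i-s(w)/\sqrt m\big)\Big)_{i=1}^m\\
\text{s.t.}\quad&\xi\in X,\qquad f_i(\xi)\le\gamma\sqrt m\,w_i,\quad i=1,\dots,m.
\end{aligned}
$$

By (2), its feasible set has the form (1). Repeating an objective if necessary, we may take $m$ to be a perfect square. For rational $\gamma$, the construction then preserves rationality and takes polynomial time.

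**Proposition 11 (Reduction to linear objectives).** *Suppose that $X$ has more than one point, and let $\theta(\kappa)=\gamma\kappa/\sqrt{\gamma^2+\kappa^2}$. For each $\xi\in X$, the maximum of $\kappa_{LP}(\xi,w)$ over feasible $w$ is $\theta(\kappa_{QP}(\xi))$.*

*Proof.* Let $(\xi,w)$ be feasible, let $\xi'\in X\setminus\{\xi\}$, and put $F=\max_i\{f_i(\xi')-f_i(\xi)\}$. Adding $F/(\gamma\sqrt m)$ to every $w_i$ gives a feasible point $(\xi',w')$. Every objective of $(LP)$ changes by $F$, and $\|w'-w\|=|F|/\gamma$. The corresponding quotient in the definition of $\kappa_{LP}$ is $\theta(F/\|\xi'-\xi\|)$. Since $\theta$ is continuous and increasing, with $\theta(0)=0$, we get $\kappa_{LP}(\xi,w)\le\theta(\kappa_{QP}(\xi))$.

For the reverse inequality, assume $\kappa:=\kappa_{QP}(\xi)>0$ and take $w_i=f_i(\xi)/(\gamma\sqrt m)$. Given a feasible $(\xi',w')$, write
$$w_i'-w_i=\sigma/\sqrt m+\zeta_i,\qquad\sum_i\zeta_i=0,\qquad\mu=\max_i\zeta_i\ge0.$$
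Then $\|\zeta\|^2\le(m-1)\mu^2+(m-1)^2\mu^2\le m^2\mu^2$. With $\sigma'=\sigma+\sqrt m\,\mu$, feasibility gives $\kappa\|\xi'-\xi\|\le\gamma\sigma'$. Therefore
$$\|(\xi'-\xi,w'-w)\|\le\|(\xi'-\xi,\sigma')\|+2m\mu\le\frac{\gamma\sigma'}{\theta(\kappa)}+2m\mu.$$
As $\theta(\kappa)\le\gamma$, it follows that
$$\theta(\kappa)\,\|(\xi'-\xi,w'-w)\|\le\gamma\sigma+3m\gamma\mu.$$
The right-hand side is the largest increment of the objectives of $(LP)$. ∎

**Corollary 12 (Universality: linear objectives).** *Every function $\varphi$ as in Theorem 7(i) is the radius function of a family of programs with fixed linear objectives and constraint data $\bar a_j,\bar b_j,P_j$ affine in $t$. Corollary 9 also holds for programs with linear objectives and feasible sets of the form (1).*

*Proof.* Choose a rational $\gamma>\max_T\varphi$. The function $\theta^{-1}\circ\varphi$ is non-negative, Lipschitz and semialgebraic. Realize it by Theorem 7, and apply Proposition 11 and (2). For an algebraic number $\alpha\ge0$, take a rational $\gamma>\alpha$ and realize $\theta^{-1}(\alpha)$ by Corollary 9. ∎

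## 4 Existence of solutions: exact complexity

In this section all data are rational, and the numbers of variables, objectives and constraints are part of the input.

**Theorem 13 (Complexity of existence).** *For programs $(QP)$ with feasible sets of the form (1), the following statements hold.*

*(i) Deciding whether $\delta(QP)>0$ is $\exists\mathbb R$-complete. It remains so for strictly convex objectives with only sign constraints.*

*(ii) Given a rational $\beta>0$, deciding whether $X_h^\beta\ne\emptyset$ is $\exists\forall\mathbb R$-complete.*

*Both problems remain complete for linear objectives with feasible sets of the form (1).*

*Proof.* **Membership.** For (ii), Definition 1 is a sentence of the required form.

For (i), Proposition 2 and the convexity of $U(\xi)$ show that $\delta(QP)>0$ if and only if there are $\xi\in X$ and $\varepsilon>0$ with $\pm\varepsilon e_l\in U(\xi)$ for all $l$. It remains to express $v\in N(X,\xi)$ existentially.

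The set $X$ is described by a linear matrix inequality of polynomial size. Ramana's extended dual [21] is a semidefinite program of polynomial size built from the primal coefficients. It satisfies weak duality, and it attains the primal value whenever that value is finite, with no constraint qualification. Hence $v\in N(X,\xi)$ if and only if the extended dual of $\max_{\xi'\in X}v^\top\xi'$ has a feasible point of value $v^\top\xi$. Writing positive semidefinite matrices as Gram matrices makes this an existential condition.

**Hardness in (i).** Apply Lemma 3 to the quadratic forms $q_j$ of problem (A), with $\mathcal C=\mathbb R^r_+$ and $0\in\operatorname{int}S$. The radius is positive if and only if all the $q_j$ are positive at some point of $\operatorname{int}S$. By homogeneity, this is equivalent to (A).

**Hardness in (ii).** We reduce from (B), assuming $h\neq0$. There are three steps.

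*Step 1: a bilinear sentence.* Describe $[0,1]^k$ by the equations $\alpha_l=s_l^2$ and $1-\alpha_l=(s_l')^2$. Add a variable equal to $1$. Evaluate all monomials in $\alpha$ of degree at most $\deg h$ by steps of the forms
$$x_a=x_b\pm x_c,\qquad x_a=x_b^2,\qquad x_a=(x_b-x_c)/4.$$
This takes polynomially many variables, and their values lie in $[-4,4]$.

Add a last variable $x_N$ and pass to a spherical system $p_1,\dots,p_r$ as in the proof of Lemma 5. Use $R=(l^2-1)/(2l)$ with $l=9N$. Then $R\ge4N$, and $\omega:=\sqrt{1+R^2}$ is rational.

The coefficients of $h$ form an integer matrix $B$, supported on the monomial coordinates, such that (B) reads

$$
\exists x\in V\ \ \forall x'\in V:\quad x^\top Bx'\ge0.\tag{8}
$$

Let $\|x'\|\le R$. Each $\alpha$-coordinate of $x'$ is within $\rho(x')$ of $[0,1]$. Project these coordinates onto $[0,1]$ and complete them to a point $\hat x\in V$. Each evaluation step multiplies the error bound by at most $3R$. So the monomial coordinates of $x'$ and $\hat x$ differ by at most $(3R)^N\rho(x')$. Thus

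$$
|x^\top B(x'-\hat x)|\le C\rho(x')\quad\forall x\in V,\qquad C:=R(3R)^N\sum_{a,b}|B_{ab}|.\tag{9}
$$

The constant $C$ has polynomial encoding length.

*Step 2: a convex set for the universal quantifier.* Let
$$D=\{x':\|x'\|^2+p_j(x')\le R^2\ \ \forall j\}=\{x':\|x'\|^2+\rho(x')\le R^2\}.$$
It is convex because $I+O_j\succeq0$, and $V\subseteq D\subseteq R\mathbb B$.

The closed cone $\mathcal C'$ generated by $\{1\}\times D$ is described by homogenizing these inequalities and using (2). No extra points appear at height zero, since there the inequality for $p_1$ forces $x'=0$. Hence $\mathcal C'$ has the form (1).

*Step 3: the program.* Put $\beta=K=2\omega C$. Take a rational simplex $S\supseteq(R+1)\mathbb B$, the cone $\mathcal C=\mathbb R_+^r\times\mathcal C'$, and
$$q(x)=\big(\beta(\bar\nu+p_1(x)),\dots,\beta(\bar\nu+p_r(x)),\ \beta\omega,\ B^\top x\big).$$
Choose $M\ge KR$ so that $\bar\nu$ is rational and the objectives (3) are strictly convex. All this takes polynomial time.

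The cone $\mathcal C$ is generated by the vectors $(e_j,0,0)$ and $(0,1,x')$ with $x'\in D$. For the first kind, (4) reads $\bar\nu-\rho(x)\ge\nu(x)$. By (5), this is equivalent to $x\in V$, which also implies $x+\frac\beta M\mathbb B\subseteq S$. For the second kind, (4) reads

$$
x^\top Bx'+\beta\big(\omega-\sqrt{1+\|x'\|^2}\big)\ge0\qquad\forall x'\in D.\tag{10}
$$

For $x'\in V$ this says that $x^\top Bx'\ge0$. Conversely, suppose that $x\in V$ satisfies this inequality for all $x'\in V$. For $x'\in D$, (9) gives $x^\top Bx'\ge-C\rho(x')$, while
$$\beta\big(\omega-\sqrt{1+\|x'\|^2}\big)\ge\beta\,\frac{R^2-\|x'\|^2}{2\omega}\ge C\rho(x').$$
So (10) holds. We conclude that $X_h^\beta\ne\emptyset$ if and only if (8) is true.

**Linear objectives.** Proposition 11 preserves positivity of the radius. With $\gamma=4\beta/3$, it also turns existence at level $\beta$ into existence at level $\theta(\beta)=4\beta/5$. ∎

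Unless $\exists\forall\mathbb R=\exists\mathbb R$, therefore, no system of polynomial equations and inequalities computable in polynomial time from the data is feasible exactly when $X_h^\beta\ne\emptyset$. This covers multiplier systems, linear matrix inequalities and mixed 0–1 formulations. Unless $\mathrm P=\exists\mathbb R$, the radius cannot be approximated in polynomial time within any multiplicative factor.

By [11, Theorem 3], statement (i) is unchanged if the balls are replaced by other convex bodies containing the origin in their interiors.

## 5 Unconstrained strictly convex quadratic programs

Throughout this section $X=\mathbb R^n$ and all $A_i$ are positive definite. For $\lambda\in\Delta_m$ put
$$A(\lambda)=\sum_i\lambda_iA_i,\qquad c(\lambda)=\sum_i\lambda_ic_i,\qquad\xi(\lambda)=-A(\lambda)^{-1}c(\lambda).$$
Let $G(\lambda)$ be the $n\times m$ matrix with columns $A_i\xi(\lambda)+c_i$.

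*Edmonds' problem* [8] asks whether a square matrix, whose entries are affine functions with rational coefficients, has a determinant that is not identically zero.

**Theorem 14 (Existence in terms of the data).** *For unconstrained strictly convex programs, the following statements are equivalent.*

*(i) $\delta(QP)>0$.*

*(ii) $\operatorname{rank}G(\lambda)=n$ for some $\lambda\in\Delta_m$.*

*(iii) $\kappa(\xi(\lambda))>0$ for almost every $\lambda\in\Delta_m$.*

*For rational data, deciding these conditions is polynomial-time equivalent to Edmonds' problem, even when $m=n+1$.*

*Proof.* If $\kappa(\xi)>0$, the origin is interior to the convex hull of the gradients at $\xi$. Then $\xi=\xi(\lambda)$ for some $\lambda$, and the gradients span $\mathbb R^n$. So (i) implies (ii).

The minors of $G$ are rational functions of $\lambda$. Under (ii), the rank is therefore $n$ for almost every $\lambda>0$ in $\Delta_m$. Fix such a $\lambda$ and a unit vector $d$, and put $s=G(\lambda)^\top d$. Since $\lambda^\top s=0$,
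$$\max_is_i\ge\tfrac12\sum_i\lambda_i|s_i|\ge\tfrac12\big(\min_i\lambda_i\big)\,\sigma_n(G(\lambda))>0,$$
where $\sigma_n$ denotes the $n$-th singular value. By convexity, the same bound holds for $\kappa(\xi(\lambda))$. So (ii) implies (iii), which clearly implies (i).

For the reduction to Edmonds' problem we may assume $m\ge n$. The matrix $G(\lambda)$ is the Schur complement of the upper left block in

$$
\begin{pmatrix}I_m\otimes A(\lambda)&I_m\otimes c(\lambda)\\ [A_1\ \cdots\ A_m]&[c_1\ \cdots\ c_m]\end{pmatrix}.\tag{11}
$$

As $G$ is homogeneous of degree zero, (ii) says that (11) has full row rank over $\mathbb Q(\lambda)$. Appending $m-n$ rows of new indeterminates gives an equivalent instance of Edmonds' problem.

Conversely, let $B(x)$ be an $r\times r$ matrix affine in $x\in\mathbb R^N$. Take a full-dimensional rational simplex $S=\operatorname{conv}\{a_0,\dots,a_N\}$ and the $N+r+1$ objectives
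$$f_i=\tfrac M2\big(\|x-a_i\|^2+\|z\|^2\big)\quad(0\le i\le N),\qquad f_{N+j}=f_0+z^\top B(x)e_j\quad(1\le j\le r),$$
with $M$ large enough for strict convexity.

If $\det B\not\equiv0$, choose $x\in S$ with $B(x)$ invertible. Let $\lambda$ consist of its barycentric coordinates followed by zeros. Then $\xi(\lambda)=(x,0)$, and the gradients there span $\mathbb R^{N+r}$.

In the other direction, stationarity at any $\xi(\lambda)=(x,z)$ places $z$ in the range of $B(x)$. The $z$-parts of all the gradients then lie in that range. Hence (ii) forces $B(x)$ to be invertible. ∎

By the Schwartz–Zippel lemma [23], condition (ii) can be tested in randomized polynomial time. By [15], a deterministic polynomial-time test would imply that NEXP has no Boolean circuits of polynomial size or that the permanent has no arithmetic formulas of polynomial size.

Matrix (11) also shows that, along an affine family of unconstrained programs, the radius vanishes on an algebraic subset of the parameter set. For instance, it cannot equal $\max\{t,0\}$ on $[-1,1]$. Adding a constant removes every such restriction.

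**Proposition 15 (Universality without constraints).** *Let $\varphi$ be as in Theorem 7(i). There are a constant $\Lambda>0$ and a family of unconstrained strictly convex programs, with fixed Hessians and linear coefficients affine in $t$, whose radius is $\varphi(t)+\Lambda$ for all $t\in T$.*

*Proof.* Keep the system $p_j=x^\top O_jx+g_j(x)$, the simplex $S$, the points $x^t$ and the constant $C$ from the proof of Theorem 7. Put $K=6C+3$ and
$$b_{ij}(x)=\bar\nu(y+\Lambda)+K\big(a_i^\top O_jx+g_j(x)\big).$$
Choose $\Lambda>0$ so that $b_{ij}\ge0$ for all $x\in S+\mathbb B$, $t\in T$ and $\bar\nu\in[1,2]$. The objectives are
$$f_{i\sigma}=\tfrac M2\big(\|x-a_i\|^2+\|z\|^2\big)+\sum_j\sigma_jz_jb_{ij}(x),\qquad0\le i\le N,\ \ \sigma\in\{-1,1\}^r.$$
Below, $M$ is sufficiently large and all bounds are uniform in $t$.

Each weighted sum has Hessian $MI+O(1)$, and its gradient is $O(1)$ at some point of $S\times\{0\}$. Hence every weakly efficient point $(x,z)$ has $x\in S+\mathbb B$.

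Suppose that $\kappa=\kappa(x,z)>0$. Consider the direction $d=(KO_jx/M,\pm e_j)$, with the sign chosen so that $\pm z_j=-|z_j|$. Its norm is $\nu(x)$. Proposition 2 and $b_{ij}\ge0$ give
$$\nu(x)\kappa\le\max_{i,\sigma}\nabla f_{i\sigma}(x,z)^\top d\le\bar\nu(y+\Lambda)+Kp_j(x)-M|z_j|+\|z\|_\infty.$$
Here the last term bounds the contribution $O(\|z\|_\infty/M)$ of the vectors $z_l\nabla b_{il}$.

Take two thirds of this inequality for an index with $p_j(x)=-\rho_t(x)$, and add one third of it for an index with $|z_j|=\|z\|_\infty$. Using (5) and (6), we obtain
$$\nu(x)\kappa\le\bar\nu(y+\Lambda)-\tfrac K3\rho_t(x)\le\bar\nu(\varphi(t)+\Lambda)-\rho_t(x)\le\nu(x)(\varphi(t)+\Lambda).$$
So the radius is at most $\beta:=\varphi(t)+\Lambda$.

Now let $\|(u,v)\|\le\beta$. For $M\ge\beta$ we can write $x^t-u/M=\sum_i\lambda_ia_i$ with $\lambda\in\Delta_{N+1}$. The set $U(x^t,0)$ contains $\{u\}\times\prod_j[-b_j,b_j]$, where
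$$b_j=\sum_i\lambda_ib_{ij}(x^t)=\bar\nu\beta-\frac KM\,u^\top O_jx^t\ge|v_j|$$
by the Cauchy–Schwarz inequality. Thus $\beta\mathbb B\subseteq U(x^t,0)$, and the radius equals $\beta$. ∎

## 6 Conclusions and further research

Along affine families of linear objective coefficients over compact semialgebraic sets, a finite radius of highly robust weak efficiency is non-negative, Lipschitz and semialgebraic. Theorem 7 shows that convex quadratic programs impose no other restriction. The problem raised in [11] thus has a negative answer for closed formulas in the sense of Corollary 9. This holds for quadratic objectives with sign constraints and for linear objectives with ellipsoidal constraint uncertainty. Theorem 13 gives the exact complexity of existence in the ellipsoidal model, and Theorem 14 gives a complete criterion for a positive radius in the unconstrained strictly convex case.

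These results do not exclude descriptions of the radius as the value of a nonconvex optimization problem, or formulas for narrower classes such as linear objectives over polyhedra. The universality and hardness proofs use an unbounded number of objectives, and the proof of Theorem 13(ii) uses flat ellipsoids. It would be of interest to characterize the radius functions for a fixed number of objectives, and to determine the complexity of existence at a prescribed level for quadratic objectives over polyhedra.
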